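# A square-root law for the conservatism of dwell-time conditions for linear positive impulsive and switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear copositive Lyapunov functions turn the dwell-time analysis of linear positive impulsive systems into linear programs that are only sufficient for stability. The order of their worst-case conservatism is determined here. For $n$ states and dwell-times in $[T_{min},T_{max}]$, with $T_{max}/T_{min}$ bounded, the programs overestimate the growth per impulse by a factor of order at most $1+\sqrt{n\log(T_{max}/T_{min})}$, and this order is attained. The corresponding factor for general families of nonnegative matrices is $n$. The proof rests on an entrywise bound of the exponential of any Metzler matrix by its local time average. Under minimum dwell-time $\bar T$, the standard finite-dimensional program is feasible whenever the system decays at a rate $\alpha$ with $\alpha\bar T\ge\frac12\log n+15$, and the coefficient $\frac12$ is optimal. Analogous guarantees are obtained for positive stabilization through the jumps and for switched systems with a fixed number of modes. The constants are explicit but large.

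## 1. Introduction

A linear positive system is asymptotically stable exactly when it has a linear copositive Lyapunov function, so that its analysis and control reduce to linear programming [1, 2]. This approach extends to hybrid dynamics. Copositive dwell-time conditions were obtained for switched systems in [3, 4], following the quadratic conditions of [5]. Briat [6] developed them for impulsive systems, together with clock-dependent versions suited to design. They have since been used for performance analysis and interval observation [7, 8].

For varying dwell-times these conditions are only sufficient. The examples of [6] show that they can be exact, and also that versions differing only in the order of flow and jump can give different answers. Exactness can be approached with homogeneous polynomials [9] or polytope norms [10, 11], and converse theorems hold for general Lyapunov functionals [12]. These results replace the linear programs by richer objects, and do not say how much the programs lose. To our knowledge, the best available guarantee is that of Protasov, Jungers and Blondel [13]: a copositive certificate overestimates the joint spectral radius of a family of nonnegative $n\times n$ matrices by a factor of at most $n$. This is optimal for general families.

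The goal of this paper is to show that continuous-time positive systems obey a different law. For any fixed ratio $T_{max}/T_{min}>1$, the worst-case factor is of exact order $\sqrt n$ (Theorem 4.2). The upper bound requires no assumption on the stability, stiffness or graph of the flow matrix. The same order governs the minimum dwell-time program when the product of decay rate and dwell-time is fixed (Theorem 4.5), whereas its swapped version has no such guarantee, even for $n=2$. For feedback acting at the jumps, a constant gain found by linear programming comes within the range dwell-time factor of every causal controller that keeps the jump matrices nonnegative (Theorem 5.1). Switched systems are covered by Theorem 6.1.

The reason is that a positive system with $n$ states is a poor clock: it can tell apart only about $\sqrt n$ instants of $[T,2T]$. The closest earlier results of this kind concern phase-type distributions. Aldous and Shepp [14] bounded their squared coefficient of variation below by $1/n$ (see also [15]), and Yao [16] proved that their densities $f$ make $f(t)/t^{n-1}$ nonincreasing. The first result is not pointwise and the second only yields a factor $n$. We borrow from [14] the idea that a martingale confined to $n$ states must accumulate quadratic variation. We use it to prove a pointwise inequality that is local in time and holds for all Metzler matrices (Theorem 3.2). A by-product is a Kreiss matrix theorem of order $\sqrt n$ for these matrices.

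**Outline.** Section 2 recalls the dwell-time conditions and Section 3 proves the bounds on Metzler exponentials. Stability and stabilization of impulsive systems are treated in Sections 4 and 5, and switched systems in Section 6.

**Notations.** Inequalities between vectors or matrices are entrywise. The vector of ones is $\mathbf 1$, the standard basis is $\{e_j\}$ and the spectral radius is $\rho(\cdot)$. Logarithms are natural. We set $C=2\cdot10^5$ and, for $r>1$,
$$\kappa_n(r)=C\left(1+\sqrt{n\log r}+\sqrt n\,\log r\right).$$

## 2. Preliminaries

Consider the system
$$\dot x(t)=Ax(t),\ \ t\ne t_k,\qquad x(t_k^+)=Jx(t_k),\ \ k\ge1,\qquad x(t_0)=x_0,\tag{2.1}$$
where $A\in\mathbb R^{n\times n}$ is Metzler and $J\ge0$. We call it the system $(A,J)$. Its dwell-times are $T_k=t_{k+1}-t_k$, $k\ge0$.

**Proposition 2.1 ([1, 17]).** *Let $A$ be Metzler and $B$ be square and nonnegative.*

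*(a) For $t\ge0$, the matrix $e^{At}$ is nonnegative and has a positive diagonal.*

*(b) $A$ is Hurwitz if and only if $\lambda^\top A<0$ for some $\lambda>0$.*

*(c) If $\gamma>\rho(B)$, then $\lambda^\top B<\gamma\lambda^\top$ and $B\lambda'<\gamma\lambda'$ for some $\lambda,\lambda'>0$.*

Under *range dwell-time*, $T_k\in\mathcal T=[T_{min},T_{max}]$ with $0<T_{min}<T_{max}<\infty$, and we write $r=T_{max}/T_{min}$. The worst-case growth per impulse is the joint spectral radius
$$\rho_*=\lim_{k\to\infty}\ \max_{\theta_1,\dots,\theta_k\in\mathcal T}\|Je^{A\theta_k}\cdots Je^{A\theta_1}\|^{1/k}.$$
Uniform exponential stability is equivalent to $\rho_*<1$. The conditions of [6, Theorem 3.12 and Remark 3.13] and their duals are the case $\gamma=1$ of
$$\lambda^\top Je^{A\theta}<\gamma\lambda^\top,\qquad\lambda^\top e^{A\theta}J<\gamma\lambda^\top,\qquad Je^{A\theta}\lambda<\gamma\lambda,\qquad e^{A\theta}J\lambda<\gamma\lambda.\tag{2.2}$$
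Each must hold for some $\lambda>0$ and all $\theta\in\mathcal T$. Let $\gamma_1,\dots,\gamma_4$ be the respective infima of the feasible $\gamma$. A solution defines a weighted $\ell_1$ or $\ell_\infty$ norm in which all the matrices concerned have norm at most $\gamma$, so $\rho_*\le\gamma_l$. All these quantities are homogeneous of degree one in $J$. The ratio $\gamma_l/\rho_*$ is therefore the gain margin on the jumps that the $l$-th condition loses.

Under *minimum dwell-time*, $T_k\ge\bar T>0$. The system is *$\alpha$-stable*, with $\alpha>0$, if there is an $M$ such that $\|x(t)\|\le Me^{-\alpha(t-t_0)}\|x_0\|$ for all initial conditions and all admissible sequences. The condition of [6, Theorem 3.7(c)] and its dual ask for $\lambda>0$ such that, respectively,
$$\lambda^\top A<0,\qquad\lambda^\top Je^{A\bar T}<\lambda^\top,\tag{2.3}$$
$$A\lambda<0,\qquad e^{A\bar T}J\lambda<\lambda.\tag{2.4}$$
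Multiplication by $e^{A(\theta-\bar T)}$ shows that they imply the first and the fourth inequality of (2.2), with $\gamma=1$, for all $\theta\ge\bar T$.

## 3. Local bounds for the exponential of a Metzler matrix

Throughout this section, $A\in\mathbb R^{n\times n}$ is Metzler and $y(s)=e^{As}y(0)$ with $y(0)>0$, so that $y(s)>0$ for $s\ge0$. A linear inequality proved for all such $y$ gives an entrywise inequality for $e^{As}$ on letting $y(0)\to e_j$.

### 3.1. A crossing inequality

The next lemma attaches a label $R_j(s)$ to each state $j$ of an auxiliary Markov chain. For fixed $s$, the current label changes only when the chain jumps, and it takes at most $n$ values. A large change of label therefore has a cost in quadratic variation.

**Lemma 3.1.** *Let $t>0$ and $|h|\le t/4$, and let $V$ be the closed interval with endpoints $0$ and $h$. Let $z$ solve $\dot z=Az$ and satisfy*
$$z_j(\sigma+v)\ge\max\{y_j(\sigma),\,y_j(\sigma+v)\}\quad\text{for all }j,\ \sigma\in[t/2,t],\ v\in V.\tag{3.1}$$
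*Put $R_j=y_j/z_j$. Let $S=[3t/4,t]$ if $h\ge0$ and $S=[t/2,3t/4]$ otherwise. Then, for every $i$,*
$$R_i(t)^{3/2}\le\frac{y_i(t+h)}{y_i(t)}+\frac6t\left(\sum_{j=1}^n\int_SR_j(s)\,ds\right)^{1/2}\left(\int_V\frac{y_i(t+v)}{y_i(t)}\,dv\right)^{1/2}.\tag{3.2}$$

*Proof.* **Step 1: martingales.** Let $(X_u)_{0\le u\le t/2}$ be the right-continuous Markov chain on $\{1,\dots,n\}$ with $X_0=i$ and jump rates
$$q_{jk}(u)=A_{jk}\frac{y_k(t-u)}{y_j(t-u)},\qquad k\ne j.$$
This is a Doob transform, and the rates are continuous and bounded. If $\dot w=Aw$ and $\phi_j(u)=w_j(t-u)/y_j(t-u)$, differentiation gives
$$\phi_j'+\sum_{k\ne j}q_{jk}(\phi_k-\phi_j)=0.\tag{3.3}$$
Hence $\phi_{X_u}(u)$ is a martingale. For fixed $v\in V$, this applies to
$$p_j(u)=\frac{y_j(t-u+v)}{y_j(t-u)}\quad\text{and}\quad\zeta_j(u)=\frac{z_j(t-u+v)}{y_j(t-u)}.$$
Denote the two martingales by $P^v_u$ and $Z^v_u$. By (3.1), $\zeta_j\ge\max\{1,p_j\}$. Also, $p_j/\zeta_j=R_j(t-u+v)$.

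**Step 2: quadratic variation.** Let $F_j=p_j^2/\zeta_j$. Using (3.3) for $p$ and $\zeta$, we get
$$F_j'+\sum_{k\ne j}q_{jk}(F_k-F_j)=\sum_{k\ne j}q_{jk}\,\zeta_k\left(\frac{p_k}{\zeta_k}-\frac{p_j}{\zeta_j}\right)^2.$$
Write $\Delta_u(s)=R_{X_u}(s)-R_{X_{u-}}(s)$. Since $\zeta_k\ge1$ and $0\le F_j\le p_j$, Dynkin's formula yields
$$\mathbb E\sum_{u}\Delta_u(t-u+v)^2\le\mathbb E\,P^v_{t/2}=\frac{y_i(t+v)}{y_i(t)},\tag{3.4}$$
where the sum runs over the jump times.

For $s\in S$, the interval $t-s+V$ lies in $[0,t/2]$. Let $D(s)$ be the sum of $\Delta_u(s)^2$ over the jumps in this interval. A jump at time $u$ contributes only if $s=t-u+v$ for some $v\in V$. Integrating (3.4) over $V$ therefore gives
$$\mathbb E\int_SD(s)\,ds\le\int_V\frac{y_i(t+v)}{y_i(t)}\,dv.\tag{3.5}$$

**Step 3: loop erasure.** Fix $s\in S$, and put $u_0=t-s$ and $u_1=u_0+h$. Erase the loops of the path between these two times, and reverse the result if necessary. This gives distinct states $j_0=X_{u_1},j_1,\dots,j_m=X_{u_0}$, whose consecutive pairs correspond to distinct jumps counted in $D(s)$. Convexity gives
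$$R_{j_l}(s)^{3/2}-R_{j_{l-1}}(s)^{3/2}\le\tfrac32R_{j_l}(s)^{1/2}\,|R_{j_l}(s)-R_{j_{l-1}}(s)|.$$
Summing over $l$ and applying the Cauchy–Schwarz inequality, we obtain
$$R_{X_{u_0}}(s)^{3/2}\le R_{X_{u_1}}(s)^{3/2}+\tfrac32\Big(\sum_jR_j(s)\Big)^{1/2}D(s)^{1/2}.\tag{3.6}$$

The left-hand side equals $(Z^0_{u_0})^{-3/2}$. By Jensen's inequality, its mean is at least $(Z_0^0)^{-3/2}=R_i(t)^{3/2}$. The first term on the right is at most $R_{X_{u_1}}(s)\le P^h_{u_1}$, and $P^h_{u_1}$ has mean $y_i(t+h)/y_i(t)$. Take expectations in (3.6) and average over $S$, which has length $t/4$. The Cauchy–Schwarz inequality and (3.5) then give (3.2). ◇

### 3.2. Height of the peaks

**Theorem 3.2 (Local mean inequality).** *For every Metzler matrix $A\in\mathbb R^{n\times n}$ and all $0<\delta\le t/2$,*
$$e^{At}\le\left(11+23\sqrt{\frac{n\delta}{t}}\right)\frac1\delta\int_{t-\delta}^{t+\delta}e^{As}\,ds.\tag{3.7}$$

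*Proof.* Let $\psi(x)=11+23\sqrt{nx}$ and fix $T>0$. Let $H_*$ be the supremum of
$$\frac{\delta\,y_j(t)}{\psi(\delta/t)\int_{t-\delta}^{t+\delta}y_j}$$
over all $j$ and $0<2\delta\le t\le T$. Suppose that $H_*>1$. As $\delta\to0$, the quotient $\delta y_j(t)/\int_{t-\delta}^{t+\delta}y_j$ tends to $1/2$ uniformly. Thus $H_*$ is attained at some $(i,t,\delta)$. Put $H=H_*\psi(\delta/t)$, so that
$$\int_{t-\delta}^{t+\delta}y_i=\frac{\delta\,y_i(t)}H.\tag{3.8}$$
For $\sigma\in[t/2,t]$, the pair $(\sigma,\delta/2)$ is admissible and $\delta/(2\sigma)\le\delta/t$. By maximality,
$$y_j(\sigma)\le\frac{2H}\delta\int_{\sigma-\delta/2}^{\sigma+\delta/2}y_j\quad\text{for all }j.\tag{3.9}$$

By (3.8), there is an $h\in[-\delta/2,0]$ with $y_i(t+h)\le2y_i(t)/H$. Define
$$z(s)=y(s)+\frac{2H}\delta\int_{s-\delta/2}^{s+\delta}y.$$
This function solves $\dot z=Az$. When $s=\sigma+v$ with $v\in[h,0]$, the interval of integration lies in $[0,\infty)$ and contains that of (3.9). Hence (3.1) holds.

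We now estimate the terms of (3.2). From (3.8),
$$R_i(t)\ge\frac13\quad\text{and}\quad\int_V\frac{y_i(t+v)}{y_i(t)}\,dv\le\frac\delta H.$$
On an interval $I\subset S$ of length at most $\delta/2$, we have $z_j\ge(2H/\delta)\int_Iy_j$, and so $\int_IR_j\le\delta/(2H)$. The set $S$ is covered by $\lceil t/(2\delta)\rceil\le t/\delta$ such intervals. Therefore $\sum_j\int_SR_j\le nt/(2H)$, and (3.2) gives
$$3^{-3/2}\le\frac1H\left(2+3\sqrt2\sqrt{n\delta/t}\right).$$
Thus $H\le6\sqrt3+9\sqrt6\sqrt{n\delta/t}<\psi(\delta/t)$, which contradicts $H_*>1$. Since $T$ is arbitrary, (3.7) follows. ◇

The choice $\delta=t/2$ gives
$$e^{At}\le\frac{55\sqrt n}{t}\int_{t/2}^{3t/2}e^{As}\,ds.\tag{3.10}$$

**Remark 3.3 (Kreiss matrix theorem).** Fix an induced $\ell_p$ norm and suppose that $K(A)=\sup_{\operatorname{Re}z>0}\operatorname{Re}z\,\|(zI-A)^{-1}\|$ is finite. The classical bound for general matrices is $\sup_{t\ge0}\|e^{At}\|\le en\,K(A)$ [18]. For Metzler $A$, applying (3.10) to the Hurwitz matrix $A-t^{-1}I$ gives $e^{At}\le55e\sqrt n\,t^{-1}(t^{-1}I-A)^{-1}$. Hence
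$$\sup_{t\ge0}\|e^{At}\|\le55e\sqrt n\,K(A).$$
This order is optimal. Take $n\ge2$ and $A=-I+w\sum_{j<n}e_je_{j+1}^\top$. As $w\to\infty$, the $(1,n)$ entries dominate, and $\sup_t\|e^{At}\|/K(A)$ tends to $e^{1-n}n^n/(n-1)!\ge\sqrt n$.

### 3.3. Domination on a closed interval

Dwell-time stability gives no information outside the admissible interval, so (3.7) does not suffice near its endpoints. The missing fact is that a peak at time $t$ cannot be much narrower than $t/n$.

**Lemma 3.4.** *Let $0<d\le10^{-6}t/n$. If $y_i\le y_i(t)$ on $[t-d,t+2d]$, then $y_i(t)\le10^3y_i(t-d)$. If $y_i\le y_i(t)$ on $[t-2d,t+d]$, then $y_i(t)\le10^3y_i(t+d)$.*

*Proof.* By Theorem 3.2, $y_j(\sigma)\le(12/d)\int_{\sigma-d}^{\sigma+d}y_j$ for all $j$ and $\sigma\in[t/2,t]$. In the first case, take $h=-d$ and $z(s)=y(s)+(12/d)\int_{s-d}^{s+2d}y$. In the second, take $h=d$ and integrate over $[s-2d,s+d]$ instead. In both cases (3.1) holds and $R_i(t)\ge1/37$. Since $R_j\le1$ on $S$, and $y_i(t+v)\le y_i(t)$ for $v\in V$, Lemma 3.1 gives
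$$\frac{y_i(t+h)}{y_i(t)}\ge37^{-3/2}-3\sqrt{nd/t}\ge10^{-3}.\qquad◇$$

For $0<a<b$, put $d(s)=\min\{s-a,b-s\}$. Let $\nu_{a,b}$ be the measure on $[a,b]$ with an atom of mass $10^3$ at each endpoint and with density
$$\frac{66}{b-a}+34000\sqrt{\frac n{s\,d(s)}}.\tag{3.11}$$
This measure does not depend on $A$.

**Theorem 3.5 (Domination).** *The total mass of $\nu_{a,b}$ is at most $\kappa_n(b/a)$. Moreover, for every Metzler $A\in\mathbb R^{n\times n}$,*
$$e^{A\theta}\le\int e^{As}\,d\nu_{a,b}(s)\quad\text{for all }\theta\in[a,b].$$

*Proof.* Let $t$ maximize $y_i$ on $[a,b]$ and write $d=d(t)$. We show that $y_i(t)\le\int y_i\,d\nu_{a,b}$.

If $d\le\min\{(b-a)/3,\,10^{-6}t/n\}$, then either $d=0$ or Lemma 3.4 applies. In both cases $y_i(t)\le10^3(y_i(a)+y_i(b))$.

Otherwise, $1/d\le3/(b-a)+10^3\sqrt{n/(td)}$. Apply (3.7) with $\delta=d/2$. The coefficient in front of the integral is at most
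$$\frac{22}d+33\sqrt{\frac n{td}}\le\frac{66}{b-a}+22033\sqrt{\frac n{td}}.$$
For $|s-t|\le\delta$ we have $s\,d(s)\le\frac94td$, so this coefficient is at most (3.11). This proves the domination.

For the mass, let $L=\log(b/a)$ and note that $1-a/b\le L$. Then
$$\int_a^b\frac{ds}{\sqrt{s(s-a)}}=L+2\log\left(1+\sqrt{1-a/b}\right)\le L+2\sqrt L,$$
$$\int_a^b\frac{ds}{\sqrt{s(b-s)}}=2\arcsin\sqrt{1-a/b}\le\pi\sqrt L.$$
The mass is thus at most $2066+34000\sqrt n\,(L+(2+\pi)\sqrt L)\le\kappa_n(b/a)$. ◇

## 4. Stability of linear positive impulsive systems

### 4.1. Stability under range dwell-time

All the lower bounds come from one system, made of a ring of $m$ compartments fed by $m$ storage compartments. Given $0<a<b$, let $q=m/(b-a)$, and let $\Pi e_j=e_{j+1}$ with indices taken modulo $m$. Define
$$A_0=q\begin{bmatrix}\Pi-I&e_1\mathbf 1^\top\\0&-I\end{bmatrix},\qquad J_0=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad G=\frac1e\sqrt{m\left(1-\frac ab\right)}.\tag{4.1}$$
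The flow conserves mass, since $\mathbf 1^\top A_0=0$, and the jump is a permutation. We write $\lambda^{(1)}$ and $\lambda^{(2)}$ for the two blocks of $\lambda\in\mathbb R^{2m}$.

**Lemma 4.1.** *If $\lambda,\xi>0$ and $e^{A_0\theta}\lambda<\xi$ for all $\theta\in[a,b]$, then $\mathbf 1^\top\xi^{(1)}>G\,\mathbf 1^\top\lambda^{(2)}$.*

*Proof.* With $P=I+A_0/q\ge0$, we have $e^{A_0\theta}=\sum_ke^{-q\theta}(q\theta)^kP^k/k!$. For $k\ge1$, the first block of $P^k\lambda$ is at least $(\mathbf 1^\top\lambda^{(2)})e_k$. The interval $[qa,qb]$ contains $m$ consecutive positive integers. For each such $k$, take $\theta=k/q$ and use $k!\le e\,k^{k+1/2}e^{-k}$ to get
$$\xi^{(1)}_k>\frac{k^ke^{-k}}{k!}\,\mathbf 1^\top\lambda^{(2)}\ge\frac{\mathbf 1^\top\lambda^{(2)}}{e\sqrt{qb}}.$$
These integers cover all residues modulo $m$, and $m/(e\sqrt{qb})=G$. Summation proves the claim. ◇

**Theorem 4.2 (Square-root law under range dwell-time).** *Let $\mu$ be the probability measure on $\mathcal T$ proportional to $\nu_{T_{min},T_{max}}$. The following statements hold.*

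*(a) For every Metzler $A\in\mathbb R^{n\times n}$ and every $J\ge0$, with $W=\int e^{A\theta}d\mu(\theta)$,*
$$\rho(JW)\le\rho_*\le\gamma_l\le\kappa_n(r)\,\rho(JW),\qquad l=1,\dots,4.$$

*(b) For $n\ge4$, there is a positive system of dimension $n$ with $\rho_*=1$ and*
$$\gamma_l\ge\frac1e\sqrt{\lfloor n/4\rfloor\left(1-\frac1r\right)},\qquad l=1,\dots,4.$$

*Consequently, for $1<r\le r_0$, the supremum of $\gamma_l/\rho_*$ over positive systems of dimension $n$ with $\rho_*>0$ lies between two positive multiples of $1+\sqrt{n\log r}$. The multiples depend only on $r_0$.*

*Proof.* **(a)** The matrix $(JW)^k$ is an average of admissible products of length $k$. Hence $\rho(JW)\le\rho_*$, as in the averaging bound of [19]. By Theorem 3.5,
$$e^{A\theta}\le\kappa_n(r)W\quad\text{for all }\theta\in\mathcal T.\tag{4.2}$$
Let $\gamma>\kappa_n(r)\rho(JW)$. Proposition 2.1(c), applied to $\kappa_n(r)JW$ and to $\kappa_n(r)WJ$, gives a solution of each inequality in (2.2).

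**(b)** Use (4.1) with $m=\lfloor n/4\rfloor$ and $[a,b]=\mathcal T$. Set
$$\hat A=\operatorname{diag}(A_0,A_0^\top,0),\qquad\hat J=\operatorname{diag}(J_0,J_0,0),\tag{4.3}$$
where the last block has size $n-4m$. Every product of flows and jumps is column-stochastic on the first block and row-stochastic on the second. Thus $\rho_*=1$.

If $J_0e^{A_0\theta}\lambda<\gamma\lambda$ on $\mathcal T$, then Lemma 4.1 with $\xi=\gamma J_0\lambda$ gives $\gamma>G$. The inequality $e^{A_0\theta}J_0\lambda<\gamma\lambda$ reduces to this one on replacing $\lambda$ by $J_0\lambda$. This settles the last two conditions of (2.2). The first two follow in the same way by transposing the second block.

The final assertion follows from (a), (b), $\gamma_l\ge\rho_*$ and $1-1/r\ge(\log r)/r_0$. ◇

Statement (a) also shows that a single spectral radius determines $\rho_*$ up to the factor $\kappa_n(r)$. When the relative jitter $r-1$ is at most $1/n$, this factor is bounded independently of the dimension.

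**Remark 4.3 (Continuous time is essential).** Replace $e^{A_0\theta}$ by $P^k$, $m\le k\le2m$, with $P$ as in the proof of Lemma 4.1. The same argument then gives $G=m$. For discrete-time flows, the loss can therefore be linear in $n$ even when $r=2$.

### 4.2. Stability under minimum dwell-time

Condition (2.3) also requires decrease along the flow, which domination alone does not provide. We obtain it from the value function of an optimal stopping problem, a classical construction [20]. Define the measure
$$\omega=\sqrt2\,\nu_{\bar T,2\bar T}+\frac{55\sqrt n}{\bar T}\,d\theta\quad\text{on }[\bar T,\infty).$$
The mass bound of Theorem 3.5 gives, for $\alpha>0$,
$$\int e^{-\alpha\theta}d\omega(\theta)\le\eta_n(\alpha\bar T),\qquad\eta_n(x):=4C\sqrt n\left(1+\frac1x\right)e^{-x}.\tag{4.4}$$

**Lemma 4.4.** *Let $A$ be Metzler and Hurwitz, and let $\Omega=\int e^{A\theta}d\omega(\theta)$. For every vector $g>0$ there is a $\lambda>0$ with*
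$$\lambda^\top A\le0\quad\text{and}\quad g^\top e^{A\bar T}\le\lambda^\top\le g^\top\Omega.$$

*Proof.* We first show that
$$e^{A\bar T}\le\int_{\theta\ge\tau}e^{A(\theta-\tau)}d\omega(\theta)\quad\text{for every }\tau\ge0.\tag{4.5}$$
For $\tau\ge\bar T/2$, this follows from (3.10). For $\tau<\bar T/2$, apply Theorem 3.5 on $[\bar T-\tau,2\bar T-\tau]$ and substitute $\theta=s+\tau$. Since $s\ge\theta/2$, the translated measure is at most $\sqrt2\,\nu_{\bar T,2\bar T}$. This proves (4.5).

After a positive diagonal similarity, we may assume that $\mathbf 1^\top A<0$. Then $A^\top$ generates a killed Markov chain $Y$, and $(e^{A^\top\theta}g)_i=\mathbb E_i\,g(Y_\theta)$, where functions vanish after killing. Put $f=e^{A^\top\bar T}g>0$ and
$$\lambda_i=\sup_\tau\mathbb E_i\,f(Y_\tau),$$
the supremum being over bounded stopping times.

Stopping at once gives $\lambda\ge f$. Waiting for a time $s$ and then stopping almost optimally gives $e^{A^\top s}\lambda\le\lambda$, and hence $A^\top\lambda\le0$. Finally, (4.5) and the strong Markov property give
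$$\mathbb E_i\,f(Y_\tau)\le\mathbb E_i\int_{\theta\ge\tau}g(Y_\theta)\,d\omega(\theta)\le(\Omega^\top g)_i.\qquad◇$$

**Theorem 4.5 (Square-root law under minimum dwell-time).** *Let $\alpha,\bar T>0$. The following statements hold.*

*(a) Let $A\in\mathbb R^{n\times n}$ be Metzler and $J\ge0$. If $(A,\beta J)$ is $\alpha$-stable under minimum dwell-time $\bar T$ for some $\beta>\eta_n(\alpha\bar T)$, then (2.3) and (2.4) are feasible for $(A,J)$.*

*(b) Let $n\ge4$ and $0<\beta\le e^{-2-\alpha\bar T}\sqrt{\lfloor n/4\rfloor/(1+\alpha\bar T)}$. There is a positive system $(A,J)$ of dimension $n$ for which (2.3) and (2.4) are infeasible, although $(A,\beta J)$ is $\alpha$-stable under every minimum dwell-time.*

*In particular, both programs are feasible for every system that is $\alpha$-stable under minimum dwell-time $\bar T$, provided that*
$$\alpha\bar T\ge\tfrac12\log n+15.\tag{4.6}$$
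*The coefficient $\frac12$ cannot be lowered, whatever the additive constant.*

*Proof.* **(a)** The first dwell-time can be arbitrarily long, so $A$ is Hurwitz. For $\theta_1,\dots,\theta_k\ge\bar T$, stability gives
$$\beta^k\|Je^{A\theta_k}\cdots Je^{A\theta_1}\|\le Me^{-\alpha(\theta_1+\dots+\theta_k)}.$$
Integrating each variable against $\omega$ and using (4.4), we get $\rho(\Omega J)=\rho(J\Omega)\le\eta_n(\alpha\bar T)/\beta<1$. Choose $g>0$ with $g^\top\Omega J<g^\top$, and take $\lambda$ from Lemma 4.4. Then
$$\lambda^\top Je^{A\bar T}\le g^\top\Omega Je^{A\bar T}<g^\top e^{A\bar T}\le\lambda^\top.$$
Adding to $\lambda$ a small multiple of the vector in Proposition 2.1(b) makes $\lambda^\top A\le0$ strict, which proves (2.3). Since $\rho(\Omega^\top J^\top)<1$, the same construction for $(A^\top,J^\top)$ proves (2.4).

**(b)** Take (4.3) for the interval $[\bar T,\bar T+1/\alpha]$, and set $A=\hat A-\alpha I$ and $J=\hat J/\beta$. Then $(A,\beta J)$ is $\alpha$-stable. A solution of (2.3) or (2.4) would solve one of the inequalities (2.2) for $(\hat A,\hat J)$ on this interval, with $\gamma=\beta e^{\alpha\bar T+1}\le G$. The proof of Theorem 4.2(b) excludes this.

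For the last assertions, take $\beta=1$. Since $8C<e^{15}$, condition (4.6) implies $\eta_n(\alpha\bar T)<1$. On the other hand, (b) applies whenever $\alpha\bar T+\frac12\log(1+\alpha\bar T)\le\frac12\log\lfloor n/4\rfloor-2$. ◇

Thus, if a system is $\alpha$-stable under minimum dwell-time $T$, the estimate returned by (2.3) is at most $\max\{T,(\frac12\log n+15)/\alpha\}$. This bound does not involve the overshoot $M$.

**Example 4.6 (Swapped condition).** The alternative to (2.3) in [6, Remark 3.8] is $\lambda^\top A<0$, $\lambda^\top e^{A\bar T}J<\lambda^\top$. For $w\ge2$, consider
$$A=\begin{bmatrix}-1&0\\w&-w\end{bmatrix},\qquad J=\begin{bmatrix}0&1/2\\0&0\end{bmatrix}.$$
The vector $\xi=(1,2)^\top$ satisfies $A\xi\le-\xi$ and $J\xi\le\xi$, so the system is $1$-stable under every minimum dwell-time. By Theorem 4.5, (2.3) is feasible at $\bar T=16$ for all $w\ge2$. The swapped condition requires $\frac12e^{-\bar T}\lambda_1<\lambda_2<\lambda_1/w$, and hence $\bar T>\log(w/2)$. It therefore admits no guarantee in terms of $n$ and $\alpha$ alone.

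## 5. Stabilization of linear positive impulsive systems

Let $A$ be Metzler, let $T_k\in\mathcal T$, and replace the jumps in (2.1) by
$$x(t_k^+)=Jx(t_k)+Bu_k,$$
where $J$ and $B$ are arbitrary. A *positive causal controller* is a law $u_k=K_kx(t_k)$ with $J+BK_k\ge0$, where $K_k$ is any function of $x_0,T_0,\dots,T_{k-1}$. It may be nonlinear and have unbounded memory. We assume that at least one exists. Let $\rho_c$ be the infimum of the $\varrho$ for which some such controller ensures $\|x(t_k)\|\le M\varrho^k\|x_0\|$, for some $M$, all $x_0\ge0$ and all admissible sequences.

Following the change of variables used in [2, 6], let $\gamma_c$ be the infimum of the $\gamma$ for which
$$JX+BU\ge0,\qquad e^{A\theta}(JX+BU)\mathbf 1<\gamma X\mathbf 1\quad\text{for all }\theta\in\mathcal T\tag{5.1}$$
has a solution $(X,U)$ with $X$ diagonal and positive definite. For fixed $\gamma$, this is a semi-infinite linear program.

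**Theorem 5.1 (Stabilization under range dwell-time).** *We have $\rho_c\le\gamma_c\le\kappa_n(r)\rho_c$. For fixed $r$, the order $\sqrt n$ is optimal.*

*Proof.* If (5.1) holds, the constant gain $K=UX^{-1}$ makes $J+BK$ nonnegative, and $\lambda=X\mathbf 1$ solves the fourth inequality of (2.2) for the closed loop. Hence $\rho_c\le\gamma_c$.

Conversely, take a controller achieving $\varrho$. Let $\gamma>\kappa_n(r)\varrho$ and $c=\kappa_n(r)/\gamma$, so that $c\varrho<1$. By Carathéodory's theorem, the matrix $W$ in (4.2) is the mean of $e^{A\theta}$ under a finitely supported law on $\mathcal T$. Draw the $T_k$ independently from this law, start from $x_0=\mathbf 1$, and write $x_k=x(t_k)$. Define
$$X=\sum_{k\ge1}c^k\,\mathbb E\operatorname{diag}(x_k),\qquad Y=\sum_{k\ge1}c^k\,\mathbb E\left[(J+BK_k)\operatorname{diag}(x_k)\right].$$
The first series converges, and $X$ has a positive diagonal because $x_1>0$. The matrix $(J+BK_k)\operatorname{diag}(x_k)$ is nonnegative with row sums $e^{-AT_k}x_{k+1}=O(\varrho^k)$. So the second series converges too, and $Y\ge0$. The columns of $Y-JX$ lie in the range of $B$, so $Y=JX+BU$ for some $U$.

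By causality, $T_k$ is independent of $(K_k,x_k)$. Hence $\mathbb Ex_{k+1}=W\,\mathbb E[(J+BK_k)x_k]$, and summation gives
$$cWY\mathbf 1=X\mathbf 1-c\,\mathbb Ex_1<X\mathbf 1.$$
Together with (4.2), this yields $e^{A\theta}Y\mathbf 1<\gamma X\mathbf 1$ on $\mathcal T$, which is (5.1). Optimality follows from Theorem 4.2(b) with $B=0$. ◇

## 6. Application to linear positive switched systems

Consider $\dot x=A_{\sigma(t)}x$, where $A_1,\dots,A_N\in\mathbb R^{n\times n}$ are Metzler and $N\ge2$. The notion of $\alpha$-stability is defined as before. The minimum dwell-time condition of [3, 4] and [6, Corollary 5.5] asks for vectors $\lambda_i>0$ with
$$\lambda_i^\top A_i<0,\qquad\lambda_i^\top e^{A_j\bar T}<\lambda_j^\top\quad\text{for all }i\ne j.\tag{6.1}$$

**Theorem 6.1 (Minimum dwell-time switching).** *Let $\alpha,\bar T>0$. The following statements hold.*

*(a) If the system is $\alpha$-stable under minimum dwell-time $\bar T$ and $\alpha\bar T\ge\frac12\log n+\log(N-1)+15$, then (6.1) is feasible.*

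*(b) If $n\ge2$ and $\alpha\bar T+\frac12\log(1+\alpha\bar T)\le\frac12\log\lfloor n/2\rfloor-2$, then (6.1) is infeasible for some two-mode positive system of dimension $n$ that is $\alpha$-stable under arbitrary switching.*

*Proof.* **(a)** Each $A_i$ is Hurwitz. Let $\Omega_i=\int e^{A_i\theta}d\omega(\theta)$, and let $\mathcal W$ have $(i,j)$ block $\Omega_i$ for $i\ne j$ and zero diagonal blocks. Each block of $\mathcal W^k$ is a sum of at most $(N-1)^k$ products $\Omega_{i_1}\cdots\Omega_{i_k}$ with distinct consecutive indices. By stability and (4.4), each product has norm at most $M\eta_n(\alpha\bar T)^k$. Thus
$$\rho(\mathcal W)\le(N-1)\eta_n(\alpha\bar T)<1.$$
There are therefore vectors $g_i>0$ with $\sum_{i\ne j}g_i^\top\Omega_i<g_j^\top$ for all $j$. Take $\lambda_i$ from Lemma 4.4 applied to $(A_i,g_i)$. For $i\ne j$,
$$\lambda_i^\top e^{A_j\bar T}\le g_i^\top\Omega_ie^{A_j\bar T}<g_j^\top e^{A_j\bar T}\le\lambda_j^\top.$$
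A small perturbation makes $\lambda_i^\top A_i\le0$ strict.

**(b)** Use (4.1) with $m=\lfloor n/2\rfloor$ and $[a,b]=[\bar T,\bar T+1/\alpha]$. Set $A_1=A_0^\top-\alpha I$ and $A_2=J_0A_1J_0$. If $n$ is odd, append a decoupled state decaying at rate $\alpha$, which plays no role below. Since $A_i\mathbf 1=-\alpha\mathbf 1$, the system is $\alpha$-stable under arbitrary switching.

Let $\gamma=e^{\alpha\bar T+1}$, so that $\gamma\le G$ by assumption. Condition (6.1) would imply
$$e^{A_0\theta}\lambda_2<\gamma\lambda_1\quad\text{and}\quad e^{A_0\theta}J_0\lambda_1<\gamma J_0\lambda_2\quad\text{for all }\theta\in[a,b].$$
Lemma 4.1 then gives $\gamma\mathbf 1^\top\lambda_1^{(1)}>G\,\mathbf 1^\top\lambda_2^{(2)}$ and $\gamma\mathbf 1^\top\lambda_2^{(2)}>G\,\mathbf 1^\top\lambda_1^{(1)}$. Hence $\gamma>G$, a contradiction. ◇

## 7. Conclusion

For a bounded dwell-time ratio $r$, the worst-case conservatism of the copositive range dwell-time conditions is of exact order $1+\sqrt{n\log r}$. The same bound on Metzler exponentials gives converse results for minimum dwell-time, for stabilization through the jumps and for switched systems.

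Two questions remain. The constants have not been optimized, and $\kappa_n(r)$ improves numerically on $n$ only in very high dimension. The best constants in Theorems 3.2 and 3.5 would therefore be of practical interest. The exact order when $r$ grows with $n$ has not been determined either; we conjecture that it is $\min\{n,\,1+\sqrt{n\log r}\}$.
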